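# One Missing Round of Max-Consensus Can Make the Normalized Primal-Dual ε-Subgradient Method Diverge

Claude

*Autonomous unpublished manuscript*

**Abstract**: The normalized primal-dual ε-subgradient method of Zhu and Tang runs, in every iteration, as many rounds of max-consensus as the diameter of the graph. We show that this number cannot be reduced. For every $r\ge1$ we construct a graph of diameter $r+1$ and unconstrained, strongly convex scalar quadratics on which the method with $r$ rounds and exact gradients diverges from suitable initial states. The disagreement grows like the sum of the step sizes, which is the largest possible order. On the same instance the method converges with $r+1$ rounds, and also with none. Allowing a constraint and a worst-case choice of exact subgradients, we then show that every positive number of rounds below the diameter fails on every connected graph. Finally, we consider all continuous, memoryless rules that normalize each agent's step by a scalar function of the current residual norms. In dimension at least three, such a rule always succeeds if and only if the ratios of the agents' steps are constant.

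## 1 Introduction

Primal-dual methods allow a network of agents to minimize a sum of private convex functions under private constraints [2, 3]. Their analysis usually needs a bound on the subgradients or on their growth. Developing an idea from [4], Zhu and Tang [1] removed this requirement, even for ε-subgradients, by dividing every step by the largest residual norm in the network. The price is a max-consensus subiteration whose length is the diameter of the graph.

There are reasons to hope that a shorter subiteration would do. Multiplying each agent's residual by its own positive number does not move the equilibria. Moreover, for smooth problems, some adaptive methods that carry their step sizes from one iteration to the next can replace a global minimum by a minimum over neighbors [5].

The closest negative results concern other mechanisms. Yu, Jakovetić and Kar [6, Claim 1] show that local normalization breaks decentralized gradient descent, because the normalized gradients need not sum to zero at the optimum. The counterexamples in [7, 8] concern agents that hold different copies of a dual variable. Neither defect is present here. To our knowledge, no lower bound on the length of the subiteration was known.

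We prove three results.

1. For every $r\ge1$, the method with $r$ rounds can diverge to infinity on a graph of diameter $r+1$ (Theorem 1). The objectives are scalar strongly convex quadratics, there are no constraints, and the gradients are exact. On the same instance, zero rounds give convergence.
2. On every connected graph, every $r$ with $1\le r<\operatorname{diam}\mathcal G$ fails on some nonsmooth constrained scalar problem, for a suitable choice of exact subgradients (Theorem 2).
3. In dimension at least three, we determine all continuous memoryless norm-based normalizations that always succeed (Theorem 3). Each of them needs at least $\operatorname{diam}\mathcal G$ rounds per iteration (Corollary 1).

The last two results use the classical fact that switching the stiffness of an oscillator can destabilize it [9]. In the first, no external switching is available, and the truncated maximum has to produce the resonance by itself.

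Section 2 collects some tools, and Section 3 describes the algorithm and the class of rules. Section 4 contains the results and their proofs. Section 5 treats the four-agent graph of [1], and Section 6 concludes.

## 2 Preliminary

### 2.1 Graph Theory

Let $\mathcal G$ be an undirected graph on $N\ge2$ nodes with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$. Distances and the diameter count edges. If $\mathcal G$ is connected, the kernel of $L$ is spanned by $\mathbf 1$, and its range consists of the vectors with zero sum. For vector-valued node variables, $L$ and diagonal matrices act on each coordinate separately. We write $\mathbf e_i$ for the unit vectors and $\varrho$ for the spectral radius.

### 2.2 Linear systems and sequences

The first lemma is a standard singular perturbation limit; see [10].

**Lemma 1.** Suppose $e^{tA}\to\Pi$ as $t\to\infty$ and $B_s\to B$ as $s\to\infty$. Then $e^{t(sA+B_s)}\to e^{t\Pi B\Pi}\Pi$ for every $t>0$.

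**Proof.** Call the two sides $Y_s(t)$ and $Z(t)$. Since $\Pi^2=\Pi$,
$$Y_s(t)=e^{tsA}+\int_0^te^{(t-u)sA}B_sY_s(u)\,du,\qquad Z(t)=\Pi+\int_0^t\Pi BZ(u)\,du .$$
Hence $\|Y_s(t)-Z(t)\|\le r_s(t)+C\int_0^t\|Y_s-Z\|$, where $r_s$ is uniformly bounded on compact intervals and tends to zero at each $t>0$. Gronwall's inequality and dominated convergence give the claim. ∎

In the next two lemmas, $\alpha_k>0$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. The reduction to an irreducible block is standard in the theory of the joint spectral radius [11].

**Lemma 2.** Let $A_0,A_1$ be real Hurwitz matrices with $\varrho(e^{t_0A_0}e^{t_1A_1})>1$ for some $t_0,t_1>0$. Then, for a suitable sequence $j(k)\in\{0,1\}$, the recursion $z(k+1)=(I+\alpha_kA_{j(k)})z(k)$ has a bounded solution that does not tend to zero.

**Proof.** Take a maximal chain of subspaces invariant under both matrices. On some quotient $E/E'$ of consecutive members, the product has spectral radius greater than one. This quotient has no nontrivial common invariant subspace. Its dimension is at least two, because both matrices are Hurwitz.

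The semigroup $\mathcal S$ generated on $E/E'$ by the maps $e^{tA_j}$, $t\ge0$, is unbounded. For $y\ne0$ the orbit $\mathcal Sy$ spans the quotient. The orbit is therefore unbounded, since otherwise $\mathcal S$ would be bounded on a basis. In particular, some $\Phi\in\mathcal S$ satisfies $\|\Phi y\|>3\|y\|$. By compactness, finitely many $\Phi$ serve all $y$.

Each such $\Phi$ is approximated by products of consecutive factors $I+\alpha_kA_j$, with an error that vanishes as the starting index grows. So there is $k_0$ such that, from any index $k\ge k_0$, the norm of any nonzero class can be at least doubled in finitely many steps. Enlarge $k_0$ so that all later factors are invertible and $\|I+\alpha_kA_0\|_*\le1-a\alpha_k$, where $a>0$ and $\|\cdot\|_*$ is a quadratic Lyapunov norm for $A_0$.

Start in $E\setminus E'$. Before $k_0$, choose $j(k)$ so that the class of $z$ remains nonzero. This is possible because the quotient contains no common eigenvector. Afterwards alternate two phases: use $A_0$ until $\|z\|_*\le1/2$, then repeat doublings and stop as soon as $\|z\|_*\ge1$. The class of $z$ never vanishes, so both phases terminate. The solution is bounded and has $\|z\|_*\ge1$ infinitely often. ∎

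**Lemma 3.** Let a real sequence satisfy $|b(k+1)-b(k)|\le C\alpha_k$. Then $b(k)\to0$ in each of the following cases.

(a) $b\ge0$ and $\sum_k\alpha_kb(k)<\infty$ (cf. [12, Proposition 2]).

(b) Some convergent sequence satisfies $y(k+1)-y(k)=\alpha_k\gamma_k(b(k)+o(1))$, with $\gamma_k$ in a compact subset of $(0,\infty)$.

**Proof.** Suppose $|b(k)|\ge2\beta>0$ infinitely often. From each such index, $b$ keeps its sign and $|b|\ge\beta$ on a window whose steps sum to at least $\beta/C$. This contradicts the Cauchy criterion for the series in (a), or for $y$ in (b). ∎

## 3 Problem Formulation

The agents want to solve
$$\min\ \sum_{i=1}^Nf_i(x)\quad\text{s.t.}\quad x\in\bigcap_{i=1}^NX_i\subset\mathbb R^m .\tag{1}$$
The setting of [1] is $m=1$, and we keep its hypotheses.

**Assumption 1.** Each $f_i:\mathbb R^m\to\mathbb R$ is convex and each $X_i$ is closed and convex. The interiors of the $X_i$ have a common point, and the optimal value $f^*$ is attained.

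**Assumption 2.** The graph $\mathcal G$ is connected.

Agent $i$ stores $z_i=\operatorname{col}(x_i,v_i)$ and receives some $g_i(k)\in\partial_{\varepsilon_k}f_i(x_i(k))$. With $\hat x_i=(L\mathbf x)_i$ and $\hat v_i=(L\mathbf v)_i$, it performs the update
$$z_i(k+1)=P_{X_i\times\mathbb R^m}\big[z_i(k)-\alpha_k\gamma_i(k)T^i(k)\big],\qquad T^i=\operatorname{col}(g_i+\hat x_i+\hat v_i,\,-\hat x_i).\tag{2}$$
The parameters $\alpha_k>0$ and $\varepsilon_k\ge0$ satisfy
$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad\sum_k\alpha_k\varepsilon_k<\infty.\tag{3}$$
For a constant $c>0$, running $r$ rounds of max-consensus gives
$$\gamma_i=1/\delta_i,\qquad\delta_i=\max\Big\{c,\ \max_{\operatorname{dist}(i,j)\le r}\|T^j\|\Big\}.\tag{4}$$
In the notation of [1], $r=D-1$.

A run reaches *optimal consensus* if $x_i(k)-x_j(k)\to0$ for all $i,j$ and $\sum_if_i(x_i(k))\to f^*$. Corollary 1 of [1] guarantees this when $r\ge\operatorname{diam}\mathcal G$. We ask whether fewer rounds suffice, either for (4) or for another rule of the following kind.

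**Definition 1.** A *normalization rule* is a continuous map $\phi:[0,\infty)^N\to(0,\infty)^N$ with $\sup_t(1+t_i)\phi_i(t)<\infty$ for every $i$. It prescribes $\gamma_i=\phi_i(\|T^1\|,\dots,\|T^N\|)$. It has *radius $r$* if each $\phi_i$ depends only on the $t_j$ with $\operatorname{dist}(i,j)\le r$. It is *universal in dimension $m$* if every run of (2) under Assumption 1 and (3) reaches optimal consensus.

Any rule computed from the current norms in $r$ communication rounds has radius $r$, whatever the messages are. All our counterexamples use exact subgradients, so they apply to every sequence $\varepsilon_k$.

## 4 Main Result

We first record that quadratics need no max-consensus at all. The proof uses a function of the residual as a Lyapunov function, as in Krasovskii's method and in dual space preconditioning [13].

**Lemma 4.** Suppose Assumption 2 and (3) hold. Let $X_i=\mathbb R$ and $f_i(x)=\mu_ix^2/2+b_ix$ with $\mu_i>0$. With exact gradients and $r=0$, every run of (2), (4) satisfies $x_i(k)\to x^*$, the minimizer of (1).

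**Proof.** We have $T^i/\delta_i=\nabla\psi(T^i)$, where $\psi(t)=\|t\|^2/(2c)$ for $\|t\|\le c$ and $\psi(t)=\|t\|-c/2$ otherwise. This gradient is bounded and Lipschitz. Let $p,q\in\mathbb R^N$ collect the two entries of the $T^i$, and let $u_x,u_v$ collect those of the $T^i/\delta_i$. With $H=\operatorname{diag}(\mu_i)$,
$$p(k+1)=p-\alpha_k\big((H+L)u_x+Lu_v\big),\qquad q(k+1)=q+\alpha_kLu_x .$$
Thus one step changes $\sum_i\psi(T^i)$ by at most $-\alpha_ku_x^\top(H+L)u_x+C\alpha_k^2$. It follows that the $T^i$ are bounded and $\sum_k\alpha_k\|u_x\|^2<\infty$.

Both $u_x$ and $u_v$ change by $O(\alpha_k)$ per step. Lemma 3(a) gives $u_x\to0$, hence $p\to0$. Lemma 3(b) then gives $Lu_v\to0$. Since $q=-L\mathbf x$ is bounded and lies in the range of $L$, we get $\sum_iq_i^2/\delta_i=q^\top u_v\to0$, so $L\mathbf x\to0$. Together with $\sum_i\mu_i(x_i-x^*)=\mathbf 1^\top p\to0$, this proves the claim. ∎

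We now construct the divergent instance. Fix $r\ge1$ and put $h=\max\{r+1,3\}$. Let $\kappa$ and $1/\eta$ be positive integers, and let $n$ be a multiple of $1/\eta$. The unit-weight graph $\mathcal G_r$ has levels $0,\dots,h$ and is built as follows.

- A *block* contains an $n\times n$ array of level-1 nodes. Each row has its own $n^3$ level-0 nodes, adjacent to the whole row. Each column has its own $\eta n^2$ level-2 nodes, adjacent to the whole column.
- Take $(\kappa n^2)^{h-3}$ disjoint blocks and make their level-2 nodes the leaves of a tree. The root is the only node of level $h$ and has $\eta n^3$ children. Every node of levels $3,\dots,h-1$ has $\kappa n^2$ children.
- Make each level a clique. If $r=1$, also join the root to all level-1 nodes.

For $l\ne l'$, each node of level $l$ has the same number $q_{ll'}$ of neighbors in level $l'$. The nonzero values are
$$q_{01}=n,\quad q_{10}=n^3,\quad q_{12}=\eta n^2,\quad q_{21}=n,\quad q_{h,h-1}=\eta n^3,$$
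$$q_{l,l+1}=1\ \ (2\le l<h),\qquad q_{l,l-1}=\kappa n^2\ \ (3\le l<h),$$
together with $q_{13}=1$ and $q_{31}=n^2$ when $r=1$.

Let $N_l$ be the size of level $l$. We also use a weighted version $\mathcal G_r'$ with the same nodes and cliques. Whenever $q_{ll'}>0$, it joins every node of level $l$ to every node of level $l'$ with weight $q_{ll'}/N_{l'}=q_{l'l}/N_l$.

Both graphs have diameter $r+1$. For $r\ge2$, the root is at distance $h-l$ from level $l$, and nodes of levels $l,l'<h$ are within distance $|l-l'|+1\le h$. For $r=1$ there is one block, and levels 0 and 2 are within distance two because every row meets every column.

Say that a node *sees* a level if that level has a node within distance $r$ of it. In both graphs,
$$\text{every node sees level }1,\text{ and exactly the nodes outside level }0\text{ see level }h.\tag{5}$$

A node of level $l$ has $X_i=\mathbb R$ and the objective
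$$f_i(x)=\tfrac12\mu_lx^2,\qquad\mu_1=\mu_h=\mu,\quad\mu_2=n^2,\quad\mu_l=1\text{ otherwise}.\tag{6}$$

The idea is that levels 0 and 1 form an almost undamped oscillator, while the higher levels pass a delayed copy of its motion to the root. Twice per period the root briefly has the largest residual. Every level except level 0 then slows down, which weakens the restoring force. Because of the delay, this helps the outward motion more than it hinders the inward motion.

To make this precise, let $\bar z_l=\operatorname{col}(\bar x_l,\bar v_l)$ be the average state of level $l$, and put
$$\xi=\bar x_0,\quad\omega=\bar v_1/n,\quad y=\bar x_{h-1},\quad u=\bar v_h/n,\quad K=\begin{bmatrix}1&1\\-1&0\end{bmatrix}.$$
Let $s=\operatorname{col}(\bar x_2,\bar z_3,\dots,\bar z_{h-1})$ and $w=(\xi,\omega,s,u,\bar v_0,\bar v_2)$. We will show that the algorithm follows the system $\dot w=F(w)$ given by
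$$\begin{gathered}\dot\xi=\omega,\qquad\dot\omega=-\theta\xi,\qquad\dot{\bar x}_2=\theta(\omega-\bar x_2),\qquad\dot{\bar z}_l=\theta\kappa K(\bar z_{l-1}-\bar z_l)\ \ (3\le l<h),\\ \dot u=-\theta\eta y,\qquad\dot{\bar v}_0=\dot{\bar v}_2=0,\qquad\theta=\frac{|\xi|}{\max\{|\xi|,\eta|y|\}} .\end{gathered}\tag{7}$$
The field $F$ is positively homogeneous of degree one and locally Lipschitz outside $\{\xi=y=0\}$.

When $\bar v_2=0$, the equation for $s$ has the form $\dot s=\theta(As+b\omega)$. The matrix $A$ is Hurwitz, since $K$ has eigenvalues $e^{\pm\mathrm i\pi/3}$. Fix a norm with $\|e^{tA}\|_A\le e^{-at}$ for some $a>0$, and set
$$\tilde s=s-\operatorname{Re}\big[(\mathrm iI-A)^{-1}b\,(\omega+\mathrm i\xi)\big].$$
Then $\dot{\tilde s}=A\tilde s$ when $\theta=1$ and $\bar v_2=0$. The $y$-coordinate of $(\mathrm iI-A)^{-1}b$ is
$$\frac1{1+\mathrm i}\Big[\big((\mathrm iI+\kappa K)^{-1}\kappa K\big)^{h-3}\Big]_{11},$$
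which tends to $(1-\mathrm i)/2$ as $\kappa\to\infty$. We fix $\kappa$ so that it equals $a_1-\mathrm ia_2$ with $a_1,a_2>0$.

Define the amplitude $R(w)\ge0$, which plays the role of a Chetaev function, by
$$R^2=\begin{cases}\omega^2+\xi^2,&|\xi|\ge\eta|y|,\\[2pt] \omega^2+\dfrac{2|\xi|^3}{3\eta|y|}+\dfrac{\eta^2y^2}3,&|\xi|<\eta|y|.\end{cases}$$
It is continuous and positively homogeneous, and $0\le R^2-\xi^2-\omega^2\le\eta^2y^2/3$. Outside $\{\xi=y=0\}$, the function $R^2$ is $C^1$ with $\partial_\xi R^2=2\theta\xi$ and $\partial_yR^2=\frac23\eta^2(1-\theta^3)y$. Along (7) we therefore have
$$\frac d{dt}R^2=\frac23\eta^2(1-\theta^3)\,y\dot y.\tag{8}$$

Consider the compact set
$$\mathcal C=\{w:\ R(w)=1,\ \|\tilde s\|_A\le\sigma,\ |\bar v_0|\le\sigma',\ |\bar v_2|\le\sigma',\ |u|\le B\},$$
and let $\mathcal C^\circ$ be its nonempty subset where all the inequalities are strict.

**Lemma 5.** The positive constants $\sigma,\eta,\sigma',B$ and a number $\beta>0$ can be chosen so that every solution of (7) starting in $\mathcal C$ exists on $[0,2\pi]$, avoids $\{\xi=y=0\}\cup\{\xi=\omega=0\}$, and satisfies
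$$R(w(2\pi))\ge1+\beta,\qquad w(2\pi)/R(w(2\pi))\in\mathcal C^\circ .$$

**Proof.** First let $\bar v_2=0$. Denote by $y^\circ$ the $y$-coordinate of $As+b\omega$, so that $\dot y=\theta y^\circ$. If $\tilde s=0$, $\xi=0$ and $|\omega|=1$, then $y=a_1\omega$ and $y^\circ=a_2\omega$. By continuity we can fix $\sigma>0$ such that
$$yy^\circ>0\quad\text{whenever}\quad|\xi|\le\sigma,\quad\big||\omega|-1\big|\le\sigma,\quad\|\tilde s\|_A\le2\sigma.\tag{9}$$

The next estimates hold at time zero and as long as the solution exists in $[0,2\pi]$. Their constants do not depend on $\eta$. Since $0\le\theta\le1$, the variables $\xi,\omega,s$ are bounded. If $\theta\ne1$ then $|\xi|=O(\eta)$, so $(1-\theta)\xi=O(\eta)$ at all times. Thus $(\xi,\omega)$ stays within $O(\eta)$ of a unit-speed rotation on the unit circle. In particular, the total time during which $\theta\ne1$ is $O(\eta)$. From $\dot{\tilde s}=A\tilde s+O(1-\theta)$ we obtain
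$$\xi^2+\omega^2=1+O(\eta),\qquad\|\tilde s(t)\|_A\le\sigma e^{-at}+O(\eta).$$

Fix $\eta$ so small that these bounds give $\|\tilde s(2\pi)\|_A<\sigma$ and place every state with $|\xi|\le\eta|y|$ in the region of (9). Then $(\xi,\omega,s)$ stays in a compact set on which $\xi=0$ implies $y\ne0$ and $\omega\ne0$. The solution therefore exists on all of $[0,2\pi]$ and avoids both exceptional sets.

By (8) and (9), $R$ is nondecreasing, and it increases strictly while $0<\theta<1$. The variable $\xi$ changes sign during the turn, with $\dot\xi\ne0$ and $y\ne0$ at the crossing. So $0<\theta<1$ on an interval, and $R(w(2\pi))>1$. Compactness gives $R(w(2\pi))\ge1+2\beta$ for some $\beta>0$.

By continuous dependence, there is $\sigma'>0$ such that for $|\bar v_2|\le\sigma'$ the solution still avoids both sets and satisfies $R(w(2\pi))\ge1+\beta$ and $\|\tilde s(2\pi)\|_A<\sigma$. The variables $\bar v_0,\bar v_2$ are constant, so their bounds become strict after division by $R$. Finally, $u$ does not enter the other equations and changes by at most a constant $C$. Any $B>C/\beta$ makes its bound strict as well. ∎

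**Theorem 1.** For every $r\ge1$, one can choose $n$ and $\mu$ so that the following holds on both $\mathcal G_r$ and $\mathcal G_r'$, with the objectives (6) and exact gradients. For every $c>0$ and all step sizes satisfying (3), algorithm (2), (4) with $r$ rounds has an initial state for which
$$\max_{i,j}|x_i(k)-x_j(k)|\ \ge\ c_0\sum_{\nu<k}\alpha_\nu\qquad\text{for all }k,\tag{10}$$
with some $c_0>0$. On $\mathcal G_r'$ this holds for a nonempty open set of initial states. With $0$ or $r+1$ rounds, all estimates converge to the minimizer from every initial state.

**Proof.** The last sentence follows from Lemma 4 and from [1, Corollary 1], whose relevant part is also proved in Theorem 3 below.

*Step 1: reduction to level averages.* Write $z_i=\bar z_l+\zeta_i$ for a node of level $l$. On $\mathcal G_r$ we start with all $\zeta_i=0$, and the iteration preserves this.

On $\mathcal G_r'$ we allow any $\|\zeta_i(1)\|<1$. Nodes of one level have the same ball of radius $r$, and hence the same divisor $\delta_l$. Moreover, $T^i=\bar T^l+J_l\zeta_i$, where
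$$\bar T^l=\mu_l\bar x_l\mathbf e_1+\sum_{l'\neq l}q_{ll'}K(\bar z_l-\bar z_{l'}),\qquad J_l=\mu_l\mathbf e_1\mathbf e_1^\top+\Big(N_l+\sum_{l'\neq l}q_{ll'}\Big)K .$$
Since $J_l+J_l^\top\succeq0$, we have $\|\zeta_i(k+1)\|^2\le(1+\alpha_k^2\|J_l\|^2/c^2)\|\zeta_i(k)\|^2$. The deviations are thus bounded independently of the averages.

On either graph we obtain
$$\bar z_l(k+1)=\bar z_l-\frac{\alpha_k}{\delta_l}\bar T^l,\qquad0\le\delta_l-\max_{l'\text{ seen from }l}\|\bar T^{l'}\|\le b_0,\tag{11}$$
where $b_0$ does not depend on the initial averages. In particular, each $\bar z_l$ moves by at most $\alpha_k$ per step.

*Step 2: one turn.* Let $p_l$ be the first entry of $\bar T^l$. We will choose $n$, then $\mu$, then a threshold $R_*$. Only $R_*$ will depend on $c$ and the step sizes. Call an index $k_0$ *good* if, with $R_0=R(w(k_0))$,
$$R_0\ge R_*,\qquad w(k_0)/R_0\in\mathcal C,\qquad|p_1(k_0)|,\,|p_h(k_0)|\le R_0 .$$
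We claim that a good index is followed by another whose amplitude is at least $(1+\beta/2)R_0$.

The trajectories in Lemma 5 fill a compact set. Let $\mathcal T$ be a compact neighborhood of it that misses both exceptional sets. The field $F$ is Lipschitz on $\mathcal T$. Below, the positive constants $c_1,C$ and those in $O(\cdot)$ are independent of $n,\mu,R_0,c$ and the step sizes.

Suppose that at some index $k\ge k_0$,
$$w(k)/R_0\in\mathcal T,\qquad|p_1|,\,|p_h|\le R_0.\tag{12}$$
For $l\in\{1,h\}$, the quantity $p_l-\mu\bar x_l$ is a linear function of $(\bar x_1,\bar x_h,w)$ whose coefficients do not involve $\mu$. So, when $\mu$ is large in terms of $n$, the variables $(w,p_1,p_h)$ are linear coordinates for the level averages, and (12) implies
$$|\bar x_1|,\,|\bar x_h|\le R_0/n.\tag{13}$$
Substituting the numbers $q_{ll'}$, and writing $\mathsf r$ for terms of size $O(R_0/n)$, we get
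$$\begin{aligned}\bar T^0&=n^2\big[\operatorname{col}(-\omega,0)+\mathsf r\big],&\bar T^1&=n^3\big[\operatorname{col}(0,\xi)+\mathsf r\big],\\ \bar T^2&=n^2\big[\operatorname{col}(\bar x_2-\omega,0)+\mathsf r\big],&\bar T^h&=n^3\big[\operatorname{col}(0,\eta y)+\mathsf r\big],\\ \bar T^l&=n^2\big[\kappa K(\bar z_l-\bar z_{l-1})+\mathsf r\big]&&(3\le l<h).\end{aligned}$$
Take $R_*\ge b_0$. By (5) and (11),
$$\delta_0=n^3\big(|\xi|+\mathsf r\big),\qquad\delta_l=n^3\big(\max\{|\xi|,\eta|y|\}+\mathsf r\big)\quad(l\ge1).$$
On $\mathcal T$, both $\max\{|\xi|,\eta|y|\}$ and $\max\{|\xi|,|\omega|\}$ are bounded away from zero. Using also $\delta_0\ge\|\bar T^0\|$, we find for large $n$ that
$$c_1n^2R_0\le\delta_l\le Cn^3R_0\quad(l\ge0),\qquad\delta_0/\delta_l=\theta+O(1/n)\quad(l\ge1).$$

Put $\tau_k=n^2\alpha_k/\delta_0$. Then $\tau_k\ge\alpha_k/(CnR_0)$, and $\tau_k\le1/n$ if $R_*$ is large. The update (11) becomes
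$$\frac{w(k+1)}{R_0}=\frac{w(k)}{R_0}+\tau_k\Big[F\Big(\frac{w(k)}{R_0}\Big)+O(1/n)\Big].\tag{14}$$

Next we check that the bounds on $p_1,p_h$ persist. Take $R_*$ so large that $\mu\alpha_k\le\delta_l$. Since every average moves by at most $\alpha_k$, for $l\in\{1,h\}$ we have
$$|p_l(k+1)|\le(1-\mu\alpha_k/\delta_l)R_0+C_n\alpha_k,$$
where $C_n$ depends only on the graph. The right side is at most $R_0$ once $\mu\ge CC_nn^3$.

Let $w^*(t)$ solve (7) from $w(k_0)/R_0$, and put $t_k=\sum_{\nu=k_0}^{k-1}\tau_\nu$. By (14) and the discrete Gronwall inequality,
$$w(k)/R_0=w^*(t_k)+O(1/n)$$
as long as $t_k\le2\pi$ and (12) held at the earlier indices. For large $n$ this keeps $w(k)/R_0$ in $\mathcal T$. By induction, (12) holds whenever $t_k\le2\pi$.

Because $\sum_k\alpha_k=\infty$, there is a last such index $k_1$. It satisfies $t_{k_1}\ge2\pi-1/n$, so $w(k_1)/R_0=w^*(2\pi)+O(1/n)$. By Lemma 5, the possible endpoints $w^*(2\pi)$ form a compact subset of the open set $\{R>1+\beta/2,\ w/R\in\mathcal C^\circ\}$. For large $n$, the index $k_1$ is therefore good, and the claim follows.

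*Step 3: growth.* Index 1 is good for a nonempty open set of level averages. Step 2 then gives infinitely many consecutive turns, whose amplitudes grow by a factor of at least $1+\beta/2$.

During a turn of amplitude $R_0$ we have $\max\{|\xi|,|y|\}\ge c_1R_0$. By (13), two level averages of $\mathbf x$ differ by at least $c_1R_0/2$ for large $n$, and hence so do two agents. The steps $\alpha_k$ in this turn sum to at most $2\pi CnR_0$. By geometric growth, the steps in this and all earlier turns sum to $O(nR_0)$. This proves (10). ∎

**Remark 1.** Without constraints, an agent moves by at most $\alpha_k$ per step, so the order of growth in (10) is the largest possible. The usual initialization $\mathbf v(1)=0$ offers no protection: adding $(L\mathbf v^\circ)_i\,x$ to $f_i$ has the same effect as shifting the dual variable by $\mathbf v^\circ$, and leaves $\sum_if_i$ unchanged. Our graphs are large, and we have not tried to minimize their size.

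We now turn to arbitrary graphs. Here a kink on the boundary of a constraint lets the choice of subgradient set a residual norm without moving the agent. This leads to switching between systems of the form
$$\dot{\mathbf x}=-\Gamma(H\mathbf x+L\mathbf x+L\mathbf v),\qquad\dot{\mathbf v}=\Gamma L\mathbf x,\tag{15}$$
where $\Gamma=\operatorname{diag}(\gamma_i)\succ0$ and $H=\operatorname{diag}(H_i)$. We regard $\mathbf v$ modulo consensus vectors. We also allow one variable $x_a$ to be frozen at zero, with its equation deleted.

**Lemma 6.** Suppose Assumption 2 and (3) hold and all $H_i\succ0$. Let $A_0,A_1$ be the matrices of (15) for two choices $\Gamma_0,\Gamma_1$, and suppose $\varrho(e^{t_0A_0}e^{t_1A_1})>1$ for some $t_0,t_1>0$. Then the switched recursion of Lemma 2 has solutions with $\mathbf x(k)\not\to0$ and with $\sup_k(\|\mathbf x(k)\|+\|L\mathbf v(k)\|)$ arbitrarily small.

**Proof.** Along (15), the function $\sum_i\|z_i\|^2/\gamma_i$ has derivative $-2\mathbf x^\top(H+L)\mathbf x$. If $\mathbf x\equiv0$, then $(L\mathbf v)_i=0$ for all $i\ne a$, and hence $L\mathbf v=0$. By LaSalle's principle, both matrices are Hurwitz.

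Lemma 2 gives a bounded solution that does not tend to zero. If $\mathbf x(k)\to0$, Lemma 3(b) would give $(L\mathbf v)_i\to0$ for all $i\ne a$, and the whole state would tend to zero. So $\mathbf x(k)\not\to0$, and it remains to rescale the solution. ∎

**Theorem 2.** Let $\mathcal G$ be any connected weighted graph, $c>0$ and $1\le r<\operatorname{diam}\mathcal G$. There is a scalar problem with strongly convex objectives that satisfies Assumption 1 and has the following property. For all step sizes satisfying (3), some run of (2), (4) with exact, uniformly bounded subgradients satisfies
$$\limsup_{k\to\infty}\sum_if_i(x_i(k))>f^* .$$
The same holds for $r=0$ on every sufficiently large complete graph with unit weights.

**Proof.** We start with the planar systems
$$\dot\xi=-d\xi-\omega,\qquad\dot\omega=b_j\xi,\qquad b_1>b_0>d^2,\quad d>0.\tag{16}$$
Put $\Omega_j=\sqrt{b_j-d^2/4}$ and $\chi_j=\arccos\big(d/(2\sqrt{b_j})\big)$. Solving explicitly, system 1 carries $(1,0)$ to $(0,\sqrt{b_1}e^{-dt_1/2})$ in time $t_1=\chi_1/\Omega_1$. System 0 carries $(0,1)$ to $(-e^{-dt_0/2}/\sqrt{b_0},0)$ in time $t_0=(\pi-\chi_0)/\Omega_0$. Their composition has an eigenvalue of modulus
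$$\sqrt{b_1/b_0}\;e^{-d(t_0+t_1)/2}.\tag{17}$$
For fixed $d$ and $b_0$, this exceeds one when $b_1$ is large.

Choose nodes $a,q$ at distance $r+1$, and let $p$ be the neighbor of $q$ on a shortest path between them. Then $p\ne a$. For $\rho>1$, set
$$X_a=[0,\infty),\quad f_a(x)=\tfrac12x^2+(\rho+1)c|x|,\qquad X_i=\mathbb R,\quad f_i(x)=\tfrac12H_ix^2\quad(i\ne a).$$
The minimizer is $0$, and $f^*=0$.

Suppose $x_a=0$ and $\mathbf x,L\mathbf v$ are small. Then $\|T^i\|\le c$ for $i\ne a$. For either $t=c$ or $t=\rho c$, the number
$$g_a=\sqrt{t^2-\hat x_a^2}-\hat x_a-\hat v_a$$
belongs to $\partial f_a(0)$. It gives $\|T^a\|=t$ and makes the first entry of $T^a$ positive, so the projection keeps $x_a=0$.

Each iteration is thus an Euler step for (15) with $x_a$ frozen, and the subgradient selects one of two matrices. The first is $\Gamma_0=I/c$. The second, $\Gamma_1$, has entries $1/(\rho c)$ within distance $r$ of $a$ and $1/c$ elsewhere. By Lemma 6 and strong convexity, it suffices to find $H_i>0$ for which the spectral radius condition holds.

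Temporarily take $H_p=0$, and let $H_i=\mu\to\infty$ for $i\ne a,p$. By Lemma 1, the flows converge to those in which these $x_i$ are also frozen at zero. In the limit, $\xi=x_p$ and $\omega=(L\mathbf v)_p$ obey (16), after time is rescaled by $\gamma_p$, with
$$d=L_{pp},\qquad b=\sum_iL_{ip}^2\,\gamma_i/\gamma_p .$$
Here $b_0=\sum_iL_{ip}^2>d^2$ does not depend on $\rho$, while $b_1\ge\rho a_{pq}^2$. Fix $\rho$ so that (17) exceeds one. An eigenvalue of the induced planar map is an eigenvalue of the full product. By continuity of the spectral radius, the condition persists for a large finite $\mu$, and then for a small $H_p>0$.

For $r=0$ on the complete graph, use the same form of problem with $\rho=N-1$ and equal $H_i$. Consider the invariant subspace on which all agents $i\ne a$ agree. For $H_i=0$, the variables $\xi=x_i$ and $\omega=v_i-v_a$ obey (16) with $d=1$ and $b\in\{2,N\}$, again up to a rescaling of time. For large $N$, (17) exceeds one, and the condition persists for small $H_i>0$. ∎

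The next result shows that changing the formula (4) does not help. Its proof uses the slow spirals produced by nearly parallel lines, which are familiar from the Douglas–Rachford method [14].

**Theorem 3.** Suppose Assumption 2 holds and $m\ge3$. A normalization rule is universal in dimension $m$ if and only if all the ratios $\phi_i/\phi_j$ are constant. The "if" part holds for every $m\ge1$.

**Proof.** *Sufficiency.* We follow [1], using a weighted norm. Write $\phi_i=\lambda_i\phi_1$. By Assumption 1 there are an optimal consensus vector $\mathbf x^*$ and a vector $\mathbf v^*$ such that $\mathbf x^*$ minimizes $\sum_if_i(x_i)+\mathbf v^{*\top}L\mathbf x$ over $\prod_iX_i$. On that set,
$$\Delta(\mathbf x):=\sum_if_i(x_i)-f^*+\mathbf v^{*\top}L\mathbf x+\mathbf x^\top L\mathbf x\ \ge\ \mathbf x^\top L\mathbf x .$$
The ε-subgradient inequality gives $\sum_i(z_i-z_i^*)^\top T^i\ge\Delta-N\varepsilon_k$. Hence $E=\sum_i\|z_i-z_i^*\|^2/\lambda_i$ satisfies, for $k\ge2$,
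$$E(k+1)\le E(k)-2\alpha_k\gamma_1(k)\Delta(\mathbf x(k))+C\alpha_k\varepsilon_k+C\alpha_k^2 .$$
So the iterates are bounded and $\sum_k\alpha_k\gamma_1\Delta<\infty$.

On the indices with $\varepsilon_k\le1$, the residuals are bounded, so $\gamma_1$ is bounded away from zero. The other indices have summable $\alpha_k$. Therefore $\sum_k\alpha_k\Delta<\infty$. The iterates move by $O(\alpha_k)$ and $\Delta$ is Lipschitz on bounded sets, so Lemma 3(a) gives $\Delta\to0$. This implies optimal consensus.

*Necessity.* Suppose some ratio is not constant, and consider
$$\Lambda_{ij}=(\phi_i+\phi_j)\sum_l\phi_l^{-1},\qquad i\ne j .$$
At least one of these functions is not constant. Otherwise, for $N\ge3$, the pairwise sums would determine each $\phi_i\sum_l\phi_l^{-1}$, and all ratios would be constant. For $N=2$, the continuous function $\phi_1/\phi_2$ would take at most two values, and would also be constant.

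By continuity we can fix $i,j$ and $t^0,t^1\in(0,\infty)^N$ with $\Lambda_{ij}(t^1)>\Lambda_{ij}(t^0)$. Put $\Gamma_0=\operatorname{diag}\phi(t^0)$ and $\Gamma_1=\operatorname{diag}\phi(t^1)$.

Write $x=(y,s)\in\mathbb R^2\times\mathbb R^{m-2}$. With $M$ larger than all entries of $t^0$ and $t^1$, set
$$X_l=\{s_1\ge0\},\qquad f_l(y,s)=\tfrac12y^\top H_ly+\tfrac12\|s\|^2+M|s_1| .$$
Start with the $s$-parts of all primal and dual variables equal to zero. They stay zero if the $s_1$-entry of each subgradient lies in $[0,M]$. While the planar variables are small, these entries can be chosen so that the vector of residual norms is exactly $t^0$ or exactly $t^1$. The planar variables then take an Euler step for (15) with $\Gamma_0$ or $\Gamma_1$. By Lemma 6, it remains to find $H_l\succ0$ satisfying the spectral radius condition.

Choose $\sigma\in\mathbb R^N$ with $L\sigma=\mathbf e_i-\mathbf e_j$. For $\vartheta>0$, let $o_l=\operatorname{col}(\cos\vartheta\sigma_l,\sin\vartheta\sigma_l)$, and temporarily take $H_l=\mu(I-o_lo_l^\top)$. As $\mu\to\infty$, Lemma 1 confines the flow to $y_l=\xi_lo_l$. With $\mathsf C=\operatorname{diag}(\cos\vartheta\sigma_l)$ and $\mathsf S=\operatorname{diag}(\sin\vartheta\sigma_l)$, the limit system is
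$$\dot{\boldsymbol\xi}=-\Gamma\big[(\mathsf CL\mathsf C+\mathsf SL\mathsf S)\boldsymbol\xi+\mathsf CL\mathbf v^1+\mathsf SL\mathbf v^2\big],\qquad\dot{\mathbf v}^1=\Gamma L\mathsf C\boldsymbol\xi,\qquad\dot{\mathbf v}^2=\Gamma L\mathsf S\boldsymbol\xi .$$

Its matrix is $A+\vartheta B+O(\vartheta^2)$. The matrix $A$ acts as $-K\otimes\Gamma L$ on $(\boldsymbol\xi,\mathbf v^1)$ and as zero on $\mathbf v^2$. The matrix $B$ contributes $-\Gamma\operatorname{diag}(\sigma)L\mathbf v^2$ to $\dot{\boldsymbol\xi}$ and $\Gamma L\operatorname{diag}(\sigma)\boldsymbol\xi$ to $\dot{\mathbf v}^2$.

Now $\Gamma L$ is diagonalizable, with a simple zero eigenvalue and all others positive. Thus $e^{tA}$ converges to a projection $\Pi$. It replaces $\boldsymbol\xi$ by its mean with weights $1/\gamma_l$, sends $\mathbf v^1$ to zero modulo $\mathbf 1$, and keeps $\mathbf v^2$. The range of $\Pi$ is the same for $\Gamma_0$ and $\Gamma_1$.

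Apply Lemma 1 again, on the time scale $1/\vartheta$. On the range of $\Pi$, write $\boldsymbol\xi=\xi\mathbf 1$ and $\omega=v_i^2-v_j^2$. The limit $\Pi B\Pi$ induces
$$\dot\xi=-\frac{\omega}{\sum_l1/\gamma_l},\qquad\dot\omega=(\gamma_i+\gamma_j)\,\xi .$$
This is an undamped oscillator that conserves $\Lambda_{ij}\xi^2+\omega^2$. A quarter period with $\Gamma_1$, followed by a quarter period with $\Gamma_0$, maps $(1,0)$ to
$$\Big(-\sqrt{\Lambda_{ij}(t^1)/\Lambda_{ij}(t^0)},\ 0\Big).$$
The limiting product therefore has spectral radius greater than one. This persists when we fix a small $\vartheta$, then a large $\mu$, and finally add a small positive multiple of $I$ to each $H_l$. ∎

**Corollary 1.** On every connected graph and in every dimension $m\ge3$, the smallest radius of a universal normalization rule is exactly $\operatorname{diam}\mathcal G$.

**Proof.** Rule (4) with $r=\operatorname{diam}\mathcal G$ has all ratios equal to one, so it is universal. Conversely, let $\phi$ be universal and fix nodes $a,b$. As $t_a\to\infty$ with the other arguments fixed, Definition 1 forces $\phi_a\to0$. By Theorem 3, $\phi_b\to0$ as well. Since $\phi_b$ is positive, it must depend on $t_a$. ∎

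**Remark 2.** Theorem 3 also excludes approximate agreement. For example, a gossip estimate of the average norm is not enough if it leaves any variation in the ratios, however small. Theorems 2 and 3 use a worst-case choice of exact subgradients, which the guarantee in [1] permits. Theorem 1 uses no such freedom.

## 5 Example

The simulation in [1] uses four agents and the unit-weight edges $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ and $\{3,4\}$. The diameter is two, so the guarantee there asks for two rounds. We work out what goes wrong with one.

In the proof of Theorem 2, take $a=1$, $p=3$ and $q=4$. The third column of $L$ is $\operatorname{col}(-1,-1,3,-1)$, and only agent 4 fails to hear from agent 1. Hence
$$d=3,\qquad b_0=12,\qquad b_1=11+\rho .$$
For $\rho=289$ we have $\sqrt{b_1/b_0}=5$, $t_0<0.65$ and $t_1<0.1$. The factor (17) exceeds $5e^{-1.125}>1.6$.

Accordingly, let $X_1=[0,\infty)$ and $X_2=X_3=X_4=\mathbb R$, and take
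$$f_1(x)=\tfrac12x^2+290c|x|,\qquad f_2(x)=f_4(x)=\tfrac12\mu x^2,\qquad f_3(x)=\tfrac12\nu x^2,$$
with $\mu$ sufficiently large and then $\nu>0$ sufficiently small. For every step-size sequence satisfying (3), including the choice $\alpha_k=3/(k+1)$ of [1], some run with one round and exact subgradients fails to reach optimal consensus. With two rounds, every run reaches it.

## 6 Conclusion

The max-consensus subiteration of the normalized primal-dual ε-subgradient method cannot be shortened. Omitting one round can cause divergence at the largest possible order, even on scalar quadratics that the method solves with no max-consensus at all. In dimension at least three, the diameter is the exact number of rounds needed by a universal rule in the sense of Definition 1, on every connected graph. Rules that use memory, the iteration counter, or more than one multiplier per agent are outside this lower bound. We also leave open the characterization of universal rules in dimensions one and two.

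## References

[1] K. Zhu and Y. Tang, Primal-dual ε-subgradient method for distributed optimization, arXiv:2101.02880, 2021.

[2] J. Wang and N. Elia, Control approach to distributed optimization, Allerton Conference, 2010.

[3] J. Lei, H.-F. Chen and H.-T. Fang, Primal-dual algorithm for distributed constrained optimization, *Systems & Control Letters* 96, 2016.

[4] K. Zhu, H. Zhu and Y. Tang, On the boundedness of subgradients in distributed optimization, Chinese Control Conference, 2020.

[5] I. Kuruzov, G. Scutari and A. Gasnikov, Achieving linear convergence with parameter-free algorithms in decentralized optimization, NeurIPS, 2024.

[6] S. Yu, D. Jakovetić and S. Kar, Decentralized nonconvex optimization under heavy-tailed noise: normalization and optimal convergence, arXiv:2505.03736, 2025.

[7] M. T. Hale, A. Nedić and M. Egerstedt, Asynchronous multi-agent primal-dual optimization, arXiv:1606.01993, 2016.

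[8] K. Hendrickson and M. Hale, Towards totally asynchronous primal-dual convex optimization in blocks, arXiv:2004.05142, 2020.

[9] D. Liberzon, *Switching in Systems and Control*, Birkhäuser, 2003.

[10] S. L. Campbell and N. J. Rose, Singular perturbation of autonomous linear systems, *SIAM Journal on Mathematical Analysis* 10, 1979.

[11] R. Jungers, *The Joint Spectral Radius: Theory and Applications*, Springer, 2009.

[12] Ya. I. Alber, A. N. Iusem and M. V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, *Mathematical Programming* 81, 1998.

[13] C. J. Maddison, D. Paulin, Y. W. Teh and A. Doucet, Dual space preconditioning for gradient descent, *SIAM Journal on Optimization* 31, 2021.

[14] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang, The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle, *Journal of Approximation Theory* 185, 2014.
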